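\documentclass[DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Matching distances and the conditioning of solutions to the Sylvester equation with a random right-hand side}
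\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higham asked when the Sylvester equation $AX-XB=C$ has a well-conditioned solution. We study this question for real or complex Gaussian right-hand sides. Suppose that $A$ and $B$ have disjoint spectra, and that either both are normal or their fields of values lie on opposite sides of a line. Let $d_k$ be the smallest distance within which $k$ eigenvalues of $A$ can be paired with $k$ eigenvalues of $B$. We prove that, with high probability, each singular value $\sigma_k(X)$ equals $1/d_k$ up to a factor that is polynomial in the dimension. The degree of the polynomial is a large absolute constant. Up to such a factor, the condition number of $X$ is therefore the optimal matching distance between the spectra divided by their smallest gap. For a standard Gaussian perturbation of any fixed matrix $C_0$, the result holds with degree $O(\log(2+\norm{C_0}_F))$, and this growth is optimal. For arbitrary coefficients with disjoint spectra the formula fails, and we give a weaker criterion that is necessary and sufficient in each fixed dimension.
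\end{abstract}

\section{The Sylvester equation and its typical solution}

Let $\F$ be $\R$ or $\C$, and let $A\in\F^{m\times m}$ and $B\in\F^{n\times n}$, with $m\ge n$, have eigenvalues $\lambda_1,\dots,\lambda_m$ and $\mu_1,\dots,\mu_n$. Throughout, the two spectra are disjoint, so that
\begin{equation}\label{eq:sylv}
AX-XB=C
\end{equation}
has exactly one solution for each $C\in\F^{m\times n}$. We write $\mathcal A=I\otimes A-B^T\otimes I$ and $\sep(A,B)=\sigma_{\min}(\mathcal A)$.

When is $\kappa_2(X)=\sigma_1(X)/\sigma_n(X)$ small? Higham~\cite{high93} showed that the backward error of an approximate solution to~\eqref{eq:sylv} can be much larger than its relative residual if that solution is ill conditioned. He then posed the problem of finding conditions under which the solution is well conditioned~\cite[Ch.~16]{high02}.

No condition on $A$ and $B$ can work for all right-hand sides, because every matrix $X$ solves~\eqref{eq:sylv} for some $C$. Fasi and Hashemi~\cite{faha26} show that it is not even enough for $A$, $B$, $C$, and $\mathcal A$ all to be well conditioned. They give sufficient conditions for Lyapunov equations with definite data. They also observe experimentally that a small separation may or may not make $X$ ill conditioned, depending on $C$. This suggests asking what happens for all but a small proportion of the right-hand sides.

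Our answer uses the \emph{matching distances}
\begin{equation}\label{eq:dk}
d_k=d_k(A,B)=\min\ \max_{1\le l\le k}\abs{\lambda_{i_l}-\mu_{j_l}},\qquad k=1,\dots,n,
\end{equation}
where the minimum is over distinct indices $i_1,\dots,i_k$ and distinct indices $j_1,\dots,j_k$. Thus $d_1$ is the smallest gap between the spectra and, for $m=n$, $d_n$ is the optimal matching distance of eigenvalue perturbation theory. We consider two classes of coefficients.
\begin{enumerate}[label=C\arabic*.,ref=C\arabic*]
\item\label{it:c1} $A$ and $B$ are normal.
\item\label{it:c2} The fields of values of $A$ and $B$ lie in opposite closed half-planes bounded by a common line.
\end{enumerate}
In the first class the spectra may be interleaved in any way. The second makes no assumption on the eigenvectors. It includes defective matrices and every Lyapunov operator with a strictly dissipative coefficient. For both classes and a standard Gaussian $C$, Theorem~\ref{thm:main} shows that, with probability at least $1-\eps$,
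\begin{equation}\label{eq:intro}
\Bigl(\frac{\eps}{m}\Bigr)^{c}\,\frac{d_n}{d_1}\le\kappa_2(X)\le\Bigl(\frac{m}{\eps}\Bigr)^{c}\,\frac{d_n}{d_1},
\end{equation}
where $0<\eps\le1/2$ and $c$ is an absolute constant. In this sense, the typical solution is well conditioned if and only if all the eigenvalues of $B$ can be paired with eigenvalues of $A$ at distances comparable to the smallest gap. The theorem also locates each singular value, and it covers Gaussian perturbations of any fixed right-hand side. Our proof gives a very large value of $c$, so~\eqref{eq:intro} identifies the governing quantity but is not a practical estimate.

Earlier work gives information of other kinds. Luenberger~\cite{luen65} and Hearon~\cite{hear77} characterize the nonsingularity of $X$ when $C$ has rank one. The singular value bounds of Beckermann and Townsend~\cite{beto19} yield lower bounds on $\kappa_2(X)$ when $C$ has low rank~\cite{faha26}, but these are trivial when $C$ has full rank. Bhatia, Davis, and McIntosh~\cite{bdm83} combine the Sylvester equation with the marriage theorem to bound the optimal matching distance of normal matrices, and we adapt their argument to bound $\sigma_k(X)$ from above.

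The difficulty is to bound $\sigma_k(X)$ from below. For diagonal coefficients, $X$ has independent entries with standard deviations $1/\abs{\lambda_i-\mu_j}$, which can span any number of orders of magnitude. The theorem of Sankar, Spielman, and Teng~\cite{sst06} uses only the smallest of these, and leads to the largest distance between the spectra in place of $d_n$. The polynomial bounds of Rudelson and Zeitouni~\cite{ruze16} and Cook~\cite{cook18} require a well-connected pattern of entries of nearly maximal variance, or a large shift. Matchings describe the orders of magnitude of singular values in the max-plus limit~\cite{hook15}, where the dimension is fixed. Our main tool, Theorem~\ref{thm:metric}, is a bound that is polynomial in the dimension for Gaussian matrices whose standard deviations are reciprocal distances in an arbitrary finite metric space.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:upper} gives upper bounds valid for every $C$. Sections~\ref{sec:count} and~\ref{sec:metric} develop the random matrix estimates, which Section~\ref{sec:main} applies to~\eqref{eq:sylv}. Section~\ref{sec:general} treats arbitrary coefficients, and Section~\ref{sec:examples} gives examples that mark the limits of the results.

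\section{Preliminaries}\label{sec:prelim}

A \emph{standard Gaussian} vector or matrix over $\F$ has independent normal entries $g$ with $\E g=0$ and $\E\abs g^2=1$, which are circularly symmetric if $\F=\C$. A \emph{Gaussian} matrix is the image of a standard Gaussian vector under an $\F$-affine map, and its covariance is that of its vectorization.

\begin{lemma}\label{lem:gauss}
Let $g\in\F^{j+1}$ be standard Gaussian and let $x\in\F^{j+1}$.

(i) If $j\ge2$, then $\E\norm{g+x}_2^{-2}\le2\min\{j^{-1},\norm x_2^{-2}\}$.

(ii) If $j=0$ and $\alpha\in\{1/4,3/4\}$, then $\E\abs{g+x}^{-\alpha}\le c_0\min\{1,\abs x^{-\alpha}\}$, where $c_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
A noncentral chi-squared variable is a Poisson mixture of central ones. Over $\R$, the expectation in (i) is therefore $\E(j-1+2p)^{-1}$, where $p$ is Poisson with mean $\norm x_2^2/2$. Over $\C$ it is $\E(j+p)^{-1}$, where $p$ has mean $\norm x_2^2$. Both bounds follow from $p\ge0$ and $\E(1+p)^{-1}\le1/\E p$. Part (ii) holds because $\abs z^{-\alpha}$ is locally integrable, while the density of $g$ is bounded and is $O(e^{-\abs x^2/8})$ on the set where $\abs{g+x}\le\abs x/2$.
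\end{proof}

Henrici's \emph{departure from normality}~\cite{henr62}, denoted by $\dep(M)$, is the Frobenius norm of the strictly upper triangular part of any complex Schur form of $M$. Hence $M$ is at Frobenius distance $\dep(M)$ from a normal matrix with the same eigenvalues. Restricting $M$ to an invariant subspace does not increase $\dep(M)$.

\begin{lemma}\label{lem:dep}
(i) If the field of values of $M$ lies in a closed half-plane, then $\dep(M)$ is at most $\sqrt2$ times the sum of the distances of the eigenvalues of $M$ from the boundary line.

(ii) If~\ref{it:c1} or~\ref{it:c2} holds, then $\sep(A,B)\ge d_1/(3mn)$.
\end{lemma}

\begin{proof}
For (i), after a rotation, a shift, and a unitary similarity, $M$ is upper triangular and $M+M^*\succeq0$. The principal minors of order two give $\abs{m_{ij}}^2\le4\re m_{ii}\re m_{jj}$ for $i<j$, and we sum these inequalities.

For (ii), $\sep(A,B)=d_1$ under~\ref{it:c1}. Under~\ref{it:c2}, the field of values of $\mathcal A$, and hence that of $\mathcal A^{-1}$, lies in a half-plane whose boundary contains $0$. Since $\mathcal A^{-1}$ has spectral radius $1/d_1$, part (i) gives $\norm{\mathcal A^{-1}}_2\le(1+\sqrt2\,mn)/d_1$.
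\end{proof}

Part (ii) is a simple half-plane analogue of a resolvent estimate of Davies and Simon~\cite{dasi06}. The next lemma is a variant of Cartan's covering argument. In all our metric spaces, distinct points may be at distance zero.

\begin{lemma}\label{lem:partition}
Let $S$ be a finite metric space of diameter $R>0$, and let $w$ be a probability measure on $S$. Then $S$ has a partition into at least two nonempty sets $S_i$ such that
\[
\dist(S_i,S_j)\ge R\,w(S_i)\,w(S_j),\qquad i\ne j.
\]
\end{lemma}

\begin{proof}
Start from singletons, and merge two sets as long as some pair violates the inequality. Every set $P$ that is formed satisfies $\diam P\le R\,w(P)^2/2$, because
\[
\diam(P\cup Q)\le\diam P+\diam Q+\dist(P,Q).
\]
As $\diam S>R/2$, the process stops before reaching $S$.
\end{proof}

\section{A priori upper bounds on the singular values}\label{sec:upper}

If $A$ and $B$ are block upper triangular with two diagonal blocks each, then the $(2,1)$ block of~\eqref{eq:sylv} reads
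\begin{equation}\label{eq:block}
A_{22}X_{21}-X_{21}B_{11}=C_{21}.
\end{equation}
Each of the conditions~\ref{it:c1} and~\ref{it:c2} passes from $(A,B)$ to $(A_{22},B_{11})$.

\begin{proposition}\label{prop:upper}
If~\ref{it:c1} or~\ref{it:c2} holds, then for every $C$,
\[
\sigma_k(X)\le\frac{3mn\norm C_F}{d_k},\qquad k=1,\dots,n.
\]
\end{proposition}

\begin{proof}
Join $\lambda_i$ to $\mu_j$ if $\abs{\lambda_i-\mu_j}<d_k$. This bipartite graph has no matching of size $k$, so by K\"onig's theorem some set of at most $k-1$ eigenvalues meets every edge. Take complex Schur forms in which these eigenvalues make up $A_{11}$ and $B_{22}$. Then $d_1(A_{22},B_{11})\ge d_k$, and $X_{21}$ is obtained from $X$ by deleting at most $k-1$ rows and columns in total. Hence $\sigma_k(X)\le\norm{X_{21}}_2$, and we apply Lemma~\ref{lem:dep}(ii) to~\eqref{eq:block}.
\end{proof}

\section{Counting small singular values}\label{sec:count}

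For a square matrix $W$, an arbitrary matrix $M$, and $t>0$, define
\[
\Psi_t(W)=\sum_i\bigl(1+t^2\sigma_i(W)^2\bigr)^{-1/8},\qquad
\Phi(M)=\sum_i\sigma_i(M)^{1/4}.
\]
The quantity $\Psi_t(W)$ is a smoothed count of the singular values below $1/t$. We have
\begin{equation}\label{eq:phi}
\Psi_t(W)\le t^{-1/4}\Phi(W^{-1}),\qquad
\norm M_F^{1/4}\le\Phi(M)\le\sum_i\norm{e_i^TM}_2^{1/4}.
\end{equation}
The last inequality holds because $x^{1/8}$ is concave and the eigenvalues of $MM^*$ majorize its diagonal.

We need two estimates, and it is essential that neither involves the order of the matrix. The first says that off-diagonal blocks affect $\Psi_t$ only to second order, in the spirit of Koplienko's trace formula~\cite{kopl84}.

\begin{lemma}\label{lem:couple}
Let $W=(W_{ij})$ be a block matrix with square diagonal blocks, and put
\[
F_i=(I+t^2W_{ii}W_{ii}^*)^{-1/4},\qquad F_i'=(I+t^2W_{ii}^*W_{ii})^{-1/4}.
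\]
Then
\[
\Psi_t(W)\le\sum_i\Psi_t(W_{ii})+12\,t^2\sum_{i\ne j}\norm{F_iW_{ij}F_j'}_F^2.
\]
\end{lemma}

\begin{proof}
By scaling, let $t=1$. Let $H$ and $E$ be the Hermitian dilations $\bigl(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\bigr)$ of the block diagonal part of $W$ and of the remainder. Put
\[
\psi(x)=(1+x^2)^{-1/8},\qquad F=(I+H^2)^{-1/4},\qquad K=FEF.
\]
After multiplication by $2$, the claim becomes
\begin{equation}\label{eq:trace}
\Tr\psi(H+E)\le\Tr\psi(H)+12\norm K_F^2.
\end{equation}
Split the spectral decomposition of $K$ as $K=K_1+K_2$, where $K_2$ contains the eigenvalues of modulus greater than $1/2$. With $\norm\cdot_*$ denoting the trace norm,
\[
\norm{K_1}_2\le\tfrac12,\qquad\rank K_2\le4\norm K_F^2,\qquad\norm{K_2}_*\le2\norm K_F^2.
\]
Let $E_1=F^{-1}K_1F^{-1}$. The eigenvalue counting functions of $H+E$ and $H+E_1$ differ by at most $\rank K_2$, and $\psi$ has total variation $2$. Therefore
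\begin{equation}\label{eq:rank}
\abs{\Tr\psi(H+E)-\Tr\psi(H+E_1)}\le8\norm K_F^2.
\end{equation}

For $y\ge1$, let $R_y=(H-\mathrm iyI)^{-1}$ and $Q_y=F^{-2}R_y$, so that $\norm{R_y}_2\le1/y$ and $\norm{Q_y}_2\le1$. Expanding $(H+E_1-\mathrm iyI)^{-1}=F(Q_y^{-1}+K_1)^{-1}F$ in a Neumann series gives
\begin{equation}\label{eq:neumann}
\Tr(H+E_1-\mathrm iyI)^{-1}-\Tr R_y=\sum_{l\ge1}\Tr\bigl((-Q_yK_1)^lR_y\bigr).
\end{equation}
For $l\ge2$, the $l$th term has modulus at most $2^{2-l}\norm K_F^2/y$. For $l=1$, group the indices of the dilation according to the block of $W$ they come from. Then $R_y$ is block diagonal and $E$ has zero diagonal blocks, so $\Tr(Q_yKR_y)=\Tr(ER_y^2)=0$. Hence
\[
\abs{\Tr(Q_yK_1R_y)}=\abs{\Tr(Q_yK_2R_y)}\le2\norm K_F^2/y,
\]
and~\eqref{eq:neumann} has modulus at most $4\norm K_F^2/y$.

Finally, the substitution $y^2=1+s$ gives
\[
\psi(x)=\frac{\sin(\pi/8)}{\pi}\int_0^\infty\frac{s^{-1/8}\,ds}{1+s+x^2}
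=\int_1^\infty y\,\im\frac1{x-\mathrm iy}\,d\nu(y)
\]
for a positive measure $\nu$, whose mass is $\psi(0)=1$. Thus $\abs{\Tr\psi(H+E_1)-\Tr\psi(H)}\le4\norm K_F^2$, which with~\eqref{eq:rank} proves~\eqref{eq:trace}.
\end{proof}

The second estimate describes regularization by Gaussian noise, with $\Psi_t$ in the role usually played by the dimension. Its proof uses the negative second moment identity and the column deletion argument of Tao and Vu~\cite{tavu10}.

\begin{lemma}\label{lem:noise}
There is an absolute constant $c_1\ge1$ such that, for every fixed square matrix $H$ over $\F$, a standard Gaussian matrix $G$ of the same order, and all $t,\tau>0$,
\[
\E\,\Phi\bigl((H+\tau G)^{-1}\bigr)\le c_1t^{1/4}\bigl(\Psi_t(H)+(t\tau)^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
By scaling and unitary invariance, let $\tau=1$ and $H=\diag(h_i)$ with $h_i\ge0$. Define $b$ by
\[
b^{7/4}=t^{1/4}\bigl(16c_0\Psi_t(H)+t^{-2}\bigr).
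\]
Then $bt\ge1$, and therefore
\begin{equation}\label{eq:b}
\sum_i\min\{1,(b/h_i)^{1/4}\}\le2(bt)^{1/4}\Psi_t(H)\le\frac{b^2}{8c_0}.
\end{equation}
It suffices to prove that $\E\,\Phi((H+G)^{-1})\le7b^{7/4}$.

\emph{A recursion.} Let $Z$ be the submatrix of $H+G$ with row set $\mathcal I$ and column set $\mathcal J\subseteq\mathcal I$, and call $j=\abs{\mathcal I}-\abs{\mathcal J}$ its \emph{excess}. Almost surely all these submatrices have full column rank. Row $i$ of $Z^+$ has norm $1/\delta_i$, where $\delta_i$ is the distance of column $i$ of $Z$ from the span of the other columns.

Fix $i\in\mathcal J$. Let $Z'$ be $Z$ without row and column $i$, so that $Z'$ also has excess $j$. Let $y^*$ be row $i$ of $Z$ without its $i$th entry, and let $\Pi$ be the orthogonal projector onto the complement of the span of the other columns. Then $\Pi$ has rank $j+1$ and is independent of column $i$. By the Sherman--Morrison formula,
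\[
\norm{\Pi e_i}_2^2=1-y^*(Z'^*Z'+yy^*)^{-1}y=\frac1{1+\xi},\qquad\xi=\norm{y^*Z'^+}_2^2.
\]
Since $y$ is standard Gaussian and independent of $Z'$, we have $\E(\xi\mid Z')=\norm{Z'^+}_F^2$, which is read as $0$ if $Z'$ has no columns. Given the other columns, $\delta_i$ is distributed as $\norm{g+x}_2$, where $g\in\F^{j+1}$ is standard Gaussian and $\norm x_2^2=h_i^2/(1+\xi)$. Lemma~\ref{lem:gauss} and Jensen's inequality now give
\begin{align}
\E\delta_i^{-2}&\le2\min\bigl\{j^{-1},\,(1+\E\norm{Z'^+}_F^2)\,h_i^{-2}\bigr\},&&j\ge2,\label{eq:rec2}\\
\E\delta_i^{-\alpha}&\le c_0\min\bigl\{1,\,(1+\E\norm{Z'^+}_F^\alpha)\,h_i^{-\alpha}\bigr\},&&j=0,\quad\alpha\in\{\tfrac14,\tfrac34\}.\label{eq:rec0}
\end{align}
All the inductions below are on $\abs{\mathcal J}$, with the excess fixed.

\emph{The case $b\le2$.} Every term of the sum in~\eqref{eq:b} is less than $1$, so
\[
M:=2c_0\sum_ih_i^{-1/4}\le b^{7/4}/4\le1.
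\]
For excess $0$, we obtain $\E\,\Phi(Z^{-1})\le\sum_i\E\delta_i^{-1/4}\le M$ by induction from~\eqref{eq:phi} and~\eqref{eq:rec0}. This settles the case.

\emph{The case $b>2$.} Let $s_1\ge s_2\ge\cdots$ be the singular values of $(H+G)^{-1}$, followed by zeros. We bound $\sum_ls_l^{1/4}$ in three ranges of $l$.

For excess $0$ we claim that $\E\norm{Z^{-1}}_F^{3/4}\le b^3$. If this holds for $Z'$, then~\eqref{eq:rec0} and the inequality $\min\{1,x\}\le\min\{1,x^{1/3}\}$ give
\[
\E\delta_i^{-3/4}\le c_0\min\{1,2b^3h_i^{-3/4}\}\le2c_0b\min\{1,(b/h_i)^{1/4}\}.
\]
By~\eqref{eq:b}, these terms sum to at most $b^3$, which proves the claim. Hence $\E s_l^{1/4}\le b$ for $l=1,2,3$.

For excess $j$ with $2\le j\le b^2$, we claim that $\E\norm{Z^+}_F^2\le b^2/j$. If this holds for $Z'$, then~\eqref{eq:rec2} gives
\begin{equation}\label{eq:delta}
\E\delta_i^{-2}\le\frac4j\min\{1,(b/h_i)^2\},
\end{equation}
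and the claim again follows from~\eqref{eq:b}. If $Z$ is obtained by deleting $j$ columns of $H+G$, then $s_{j+l}\le\sigma_l(Z^+)$ by interlacing. Thus $\E s_{2j}^2\le b^2/j^2$, and
\[
\sum_{4\le l\le b^2}\E s_l^{1/4}\le2\sum_{1\le j\le b^2}(b/j)^{1/4}\le\tfrac83\,b^{7/4}.
\]

Lastly, take $j=\lfloor b^2\rfloor\ge b^2/2$. By interlacing,~\eqref{eq:phi},~\eqref{eq:delta}, and~\eqref{eq:b},
\[
\sum_{l>b^2}\E s_l^{1/4}\le\sum_i(\E\delta_i^{-2})^{1/8}\le\Bigl(\frac8{b^2}\Bigr)^{1/8}\frac{b^2}{8c_0}\le b^{7/4}.
\]
The three contributions sum to at most $7b^{7/4}$.
\end{proof}

\section{Bounds for Gaussian matrices indexed by a metric space}\label{sec:metric}

Let $(\mathcal P,\varrho)$ be a finite metric space in which each point $x$ has an integer size $N_x\ge1$. For $S\subseteq\mathcal P$, put $N(S)=\sum_{x\in S}N_x$. We consider block matrices $W=(W_{xy})$ with $W_{xy}\in\F^{N_x\times N_y}$, and we write $W_{PQ}$ for the submatrix with block rows in $P$ and block columns in $Q$.

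The proof below alternates between the two preceding lemmas. On a set of small diameter, the matrix contains enough independent noise for Lemma~\ref{lem:noise}. A set of large diameter breaks into weakly coupled parts, to which Lemma~\ref{lem:couple} applies. The cost of the coupling is absorbed by a power of the size. A similar accounting appears in the analysis of greedy matching by Reingold and Tarjan~\cite{reta81}.

\begin{theorem}\label{thm:metric}
Suppose that the blocks $W_{xy}$ are independent Gaussian matrices over $\F$, not necessarily centered, and that the following hold for some $\Delta\ge1$.
\begin{enumerate}[label=(\roman*)]
\item The covariance of each $W_{xy}$ satisfies $\Sigma_{xy}\succeq(1+\varrho(x,y))^{-2}I$.
\item If $r=\dist(P,Q)\ge2$, then $\E\abs{u^*W_{PQ}v}^2\le\Delta^2/r^2$ for all unit vectors $u$ and $v$.
\end{enumerate}
Then, for all $t>0$,
\[
\Pr\bigl(\norm{W^{-1}}_2\ge t\bigr)\le c_2\,N(\mathcal P)^{c_2+\log_2\Delta}\,t^{-1/8},
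\]
where $c_2$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $L=(3c_1)^8$ and $a=3+\log_4(27\Delta^2L^2)\ge4$, and define
\[
T(N,t)=9L^2N^at^{-1/8},\qquad\rho(N,t)=t\sqrt{T(N,t)}=3LN^{a/2}t^{15/16}.
\]
For a nonempty $S\subseteq\mathcal P$, let $D(S)=1+\diam S$. For $0\le\beta\le D(S)^{-2}$, let $W^{S,\beta}$ have the same mean as $W_{SS}$ and independent Gaussian blocks with covariances $\Sigma_{xy}-\beta I$. This matrix exists by (i), and it still satisfies (ii). We prove by induction on $N=N(S)$ that, for all $t>0$,
\begin{equation}\label{eq:claim}
\E\,\Psi_t(W^{S,\beta})\le T(N,t)\quad\text{whenever}\quad
0\le\beta\le\min\Bigl\{\frac1{D(S)^2},\frac{L^2}{4\rho(N,t)^2}\Bigr\}.
\end{equation}
The restriction on $\beta$ becomes weaker when $S$ is replaced by a subset. We abbreviate $D=D(S)$, $T=T(N,t)$, and $\rho=\rho(N,t)$.

\emph{Case 1: $D>\rho/L$.} If $t\le1$, then $T\ge N$ and~\eqref{eq:claim} is trivial. If $t>1$, then $D>3N^2$, so $R=\diam S$ satisfies $R\ge2N^2$ and $R\ge2D/3$. In particular,
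\begin{equation}\label{eq:weak}
t^2T=\rho^2\le\tfrac94L^2R^2.
\end{equation}
Apply Lemma~\ref{lem:partition} with $w(P)=N(P)/N$, and write $w_i=w(S_i)$. Distinct parts are at distance at least $Rw_iw_j\ge2$. Let $W_{ij}$ be the corresponding blocks of $W^{S,\beta}$. By the induction hypothesis, $\E\,\Psi_t(W_{ii})\le Tw_i^a$.

For $i\ne j$, the blocks $W_{ii}$, $W_{jj}$, and $W_{ij}$ are independent. In the notation of Lemma~\ref{lem:couple}, we have $\norm{F_i}_F^2=\norm{F_i'}_F^2\le\Psi_t(W_{ii})$. Conditioning on the diagonal blocks and applying (ii) to the eigenvectors of $F_i$ and $F_j'$, we find that
\[
\E\norm{F_iW_{ij}F_j'}_F^2\le\frac{\Delta^2}{(Rw_iw_j)^2}\,\E\norm{F_i}_F^2\,\E\norm{F_j'}_F^2\le\frac{\Delta^2T^2}{R^2}(w_iw_j)^{a-2}.
\]
Since $w_iw_j\le1/4$ and $4^{a-3}=27\Delta^2L^2$, Lemma~\ref{lem:couple} and~\eqref{eq:weak} give
\[
\frac{\E\,\Psi_t(W^{S,\beta})}{T}\le\sum_iw_i^a+27\Delta^2L^2\sum_{i\ne j}(w_iw_j)^{a-2}\le\sum_iw_i^2+\sum_{i\ne j}w_iw_j=1.
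\]

\emph{Case 2: $D\le\rho/L$.} Define $t_0$ by $\rho(N,t_0)=D$, and put $T_0=T(N,t_0)=D^2/t_0^2$. Then $t/t_0=(\rho/D)^{16/15}\ge L$. The value $\beta_0=D^{-2}$ is admissible in~\eqref{eq:claim} at $t_0$, and the pair $(S,t_0)$ falls under Case~1. Therefore $\E\,\Psi_{t_0}(W^{S,\beta_0})\le T_0$.

Moreover, $\beta\le L^2/(4\rho^2)\le\beta_0/4$. Hence $W^{S,\beta}$ is distributed as $W^{S,\beta_0}+\tau G$, where $G$ is an independent standard Gaussian matrix and $\tau^2=\beta_0-\beta\ge3/(4D^2)$. By~\eqref{eq:phi} and Lemma~\ref{lem:noise},
\[
\E\,\Psi_t(W^{S,\beta})\le c_1\Bigl(\frac{t_0}t\Bigr)^{1/4}\Bigl(T_0+\frac43T_0\Bigr)
=\frac73c_1\Bigl(\frac{t_0}t\Bigr)^{1/8}T\le T.
\]

This proves~\eqref{eq:claim}. Note that a single point has $D=1$, so for such a set the induction hypothesis is never invoked. Now take $S=\mathcal P$ and $\beta=0$. Since $\norm{W^{-1}}_2\ge t$ implies $\Psi_t(W)\ge1/2$, Markov's inequality completes the proof.
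\end{proof}

\section{Bounds in terms of matching distances}\label{sec:main}

In this section $C=C_0+G$, where $C_0$ is fixed and $G$ is standard Gaussian, both over $\F$. Other noise levels are covered by scaling. Given $0<\eps\le1/2$, we call a deterministic quantity \emph{moderate} if it is at most
\begin{equation}\label{eq:moderate}
(m/\eps)^{c\log(2+\norm{C_0}_F)}
\end{equation}
for an absolute constant $c$. The numbers $m$, $1/\eps$, and $\norm{C_0}_F$ are moderate, and so are the sum and the product of two moderate quantities. In Lemma~\ref{lem:blocks} and Theorem~\ref{thm:lower}, the orders of $A$ and $B$ are only assumed to be at most $m$.

\begin{lemma}\label{lem:blocks}
Let $A=\bigoplus_xA_x$ and $B=\bigoplus_xB_x$, where some blocks may be empty. Suppose that $\norm{A_x-z_xI}_2\le h/2$ and $\norm{B_x-z_xI}_2\le h/2$ for some $z_x\in\C$ and $h>0$. Let $W$ be a submatrix of $X$, chosen in advance, with $N_x$ rows from block row $x$ and $N_x$ columns from block column $x$. Then $\norm{W^{-1}}_2\le\Lambda h$ with probability at least $1-\eps$, where $\Lambda\ge1$ is moderate.
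\end{lemma}

\begin{proof}
Put $\varrho(x,y)=\abs{z_x-z_y}/h$. The blocks of $X$ satisfy $A_xX_{xy}-X_{xy}B_y=C_{xy}$, so they are independent and Gaussian. The operator in this equation differs from $(z_x-z_y)I$ by at most $h$ in norm. Its singular values therefore lie between $h(\varrho(x,y)-1)$ and $h(\varrho(x,y)+1)$.

The upper bound shows that $hX_{xy}$ has covariance at least $(1+\varrho(x,y))^{-2}I$. The lower bound shows that, if $r=\dist(P,Q)\ge2$, then the linear map $C_{PQ}\mapsto hX_{PQ}$ has norm at most $2/r$ with respect to the Frobenius norm. Both properties pass to submatrices. Thus $hW$ satisfies the hypotheses of Theorem~\ref{thm:metric} with $\Delta=2(1+\norm{C_0}_F)$, and we can take $\Lambda=1+(c_2m^{c_2+\log_2\Delta}/\eps)^8$.
\end{proof}

The next result requires neither~\ref{it:c1} nor~\ref{it:c2}.

\begin{theorem}\label{thm:lower}
Let $A$ and $B$ be matrices over $\F$ with disjoint spectra and with orders between $k$ and $m$. With probability at least $1-\eps$,
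\[
\sigma_k(X)\ge\frac1{\Theta\,\bigl(d_k+\dep(A)+\dep(B)\bigr)},
\]
where $\Theta$ is moderate.
\end{theorem}

\begin{proof}
Scale $A$ and $B$ so that $d_k+\dep(A)+\dep(B)=1$. It suffices to obtain a failure probability of $4\eps$.

\emph{Step 1: clusters.} Put $\ell=16m^2/\eps$. Among all the eigenvalues of $A$ and $B$, join any two at distance at most $\ell$, and call the connected components \emph{clusters}. Each cluster has diameter at most $(2m-1)\ell$.

For a cluster $x$, let $z_x$ be its mean. Let the columns of $U_x$ and $V_x$ be orthonormal bases of the associated invariant subspaces of $A$ and $B$, and let $N_x$ be the smaller of the two dimensions. Each pair in an optimal matching for~\eqref{eq:dk} lies in a single cluster, so $\sum_xN_x\ge k$. The restrictions $A_x=U_x^*AU_x$ and $B_x=V_x^*BV_x$ have departure from normality at most $1$. Hence
\[
\norm{A_x-z_xI}_2\le h/2,\qquad\norm{B_x-z_xI}_2\le h/2,\qquad h=4m\ell.
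\]
If $\F=\R$, complex conjugation permutes the clusters, and we choose the bases so that $U_{\bar x}=\overline{U_x}$ and $V_{\bar x}=\overline{V_x}$.

\emph{Step 2: making the subspaces orthogonal.} Let $A^0$ and $A_x^0$ be normal matrices with the same eigenvalues as $A$ and $A_x$, and within Frobenius distance $1$ of them. From $AU_x=U_xA_x$ we get $\norm{A^0U_x-U_xA_x^0}_F\le2$. Let $\Pi_x$ be the spectral projector of $A^0$ for the cluster $x$. Distinct clusters are more than $\ell$ apart, so diagonalizing $A^0$ and $A_x^0$ gives $\norm{(I-\Pi_x)U_x}_F\le2/\ell$. The projectors $\Pi_x$ are orthogonal and have mutually orthogonal ranges. Therefore $\norm{U_x^*U_y}_2\le4/\ell$ for $x\ne y$, and the square matrix $U=[U_x]_x$ satisfies
\[
\norm{U^*U-I}_2\le\frac{4m}{\ell}=\frac\eps{4m}.
\]
The same bound holds for $V=[V_x]_x$.

The matrices $P=(UU^*)^{-1/2}$ and $Q=(VV^*)^{-1/2}$ have entries in $\F$, and $PU$ and $QV$ are unitary. The matrix $PXQ^{-1}$ solves the Sylvester equation with coefficients $PAP^{-1}$ and $QBQ^{-1}$ and right-hand side $PC_0Q^{-1}+PGQ^{-1}$. This transformation changes $\sigma_k(X)$ and $\norm{C_0}_F$ by factors of at most $2$.

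The covariance $\Sigma$ of $PGQ^{-1}$ has order at most $m^2$ and satisfies $\norm{\Sigma-I}_2\le\eps/m$. The relative entropy of $PGQ^{-1}$ with respect to $G$ is thus at most
\[
\Tr(\Sigma-I-\log\Sigma)\le\norm{\Sigma-I}_F^2\le\eps^2.
\]
By Pinsker's inequality, replacing $PGQ^{-1}$ by $G$ changes any probability by at most $\eps$. At this cost, we may assume that $U$ and $V$ are unitary.

Let $W$ be the square submatrix of $U^*XV$ formed from the first $N_x$ rows and columns of each cluster. Its order is at least $k$, so $\sigma_k(X)\ge\sigma_{\min}(W)$. If $\F=\C$, then $U^*GV$ is standard Gaussian, and Lemma~\ref{lem:blocks} completes the proof.

\emph{Step 3: real data.} By Markov's inequality, $\norm C_F\le\gamma:=\norm{C_0}_F+m/\sqrt\eps$ with probability at least $1-\eps$. Put $Y=80\Lambda^2\gamma^2mh$, which is moderate. The numbers $\abs{\im z_x}$ take at most $m$ nonzero values, so there is an $\eta\in\{Y,2Y,\dots,2mY\}$ such that none of them lies in $(\eta,\eta+Y]$. Divide the clusters into three groups, labeled $+$, $0$, and $-$, according as $\im z_x>\eta$, $\abs{\im z_x}\le\eta$, or $\im z_x<-\eta$. Partition $U$, $V$, and $W$ accordingly, ignoring empty groups.

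Since $U_+^TU_+=U_-^*U_+=0$, the matrix $U_+^*GV_+$ is standard complex Gaussian. Also $W_{--}=\overline{W_{++}}$. By Lemma~\ref{lem:blocks} over $\C$, with probability at least $1-\eps$,
\[
\norm{W_{++}^{-1}}_2=\norm{W_{--}^{-1}}_2\le\Lambda h.
\]
In group $0$, merge each cluster with its conjugate, and replace each pair of nonreal basis vectors $u,\bar u$ by $\sqrt2\re u,\sqrt2\im u$. This preserves the singular values of $W_{00}$. The diagonal blocks of the coefficients become real and lie within $h/2+\eta$ of $(\re z_x)I$. By Lemma~\ref{lem:blocks} over $\R$, with probability at least $1-\eps$,
\[
\norm{W_{00}^{-1}}_2\le\Lambda(h+2\eta)\le5\Lambda mY.
\]

Means of clusters in different groups are at least $Y\ge2h$ apart, so the six off-diagonal blocks of $W$ together have Frobenius norm at most $2\gamma/Y$. Let
\[
\Omega=\diag\bigl(\sqrt{\Lambda h}\,I,\ \sqrt{5\Lambda mY}\,I,\ \sqrt{\Lambda h}\,I\bigr).
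\]
The diagonal blocks of $\Omega W\Omega$ have no singular value below $1$. Its off-diagonal part has norm at most $\Lambda\sqrt{5mhY}\cdot2\gamma/Y=1/2$. Hence $\norm{W^{-1}}_2\le2\norm\Omega_2^2\le10\Lambda mY$, which is moderate.
\end{proof}

We can now prove the main result. Under~\ref{it:c2} the departure from normality may be far larger than $d_k$, but it is small on the part of the spectrum that determines $\sigma_k(X)$.

\begin{theorem}\label{thm:main}
Let $A\in\F^{m\times m}$ and $B\in\F^{n\times n}$, with $m\ge n$, have disjoint spectra and satisfy~\ref{it:c1} or~\ref{it:c2}. Let $X$ solve $AX-XB=C_0+G$, where $C_0\in\F^{m\times n}$ is fixed and $G$ is standard Gaussian over $\F$. For $0<\eps\le1/2$, with probability at least $1-\eps$,
\begin{equation}\label{eq:main}
\frac1{\Theta\,d_k}\le\sigma_k(X)\le\frac\Theta{d_k},\qquad k=1,\dots,n,
\end{equation}
where $\Theta=(m/\eps)^{c\log(2+\norm{C_0}_F)}$ and $c$ is an absolute constant. In particular,
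\[
\Theta^{-2}\,\frac{d_n}{d_1}\le\kappa_2(X)\le\Theta^2\,\frac{d_n}{d_1}.
\]
\end{theorem}

\begin{proof}
Replacing $\eps$ by $\eps/(2n)$ changes only the constant in~\eqref{eq:moderate}, so we may prove the $2n$ inequalities separately. The upper bounds follow from Proposition~\ref{prop:upper} and Markov's inequality for $\norm G_F^2$. Under~\ref{it:c1}, the lower bounds are given by Theorem~\ref{thm:lower}.

Assume~\ref{it:c2} and fix $k$. Keep those eigenvalues of either matrix that lie within $d_k$ of the spectrum of the other. By unitary similarities, make $A$ and $B$ block upper triangular, with the kept eigenvalues forming $A_{22}$ and $B_{11}$. If $\F=\R$, the kept sets are closed under conjugation, and the similarities can be chosen real. In~\eqref{eq:block}, the right-hand side is then a standard Gaussian matrix plus a fixed matrix of Frobenius norm at most $\norm{C_0}_F$. Moreover, $d_k(A_{22},B_{11})=d_k$.

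Each kept eigenvalue is within $d_k$ of a point in the opposite half-plane, and hence within $d_k$ of the separating line. Lemma~\ref{lem:dep}(i) gives
\[
\dep(A_{22})+\dep(B_{11})\le2\sqrt2\,m\,d_k.
\]
Since $\sigma_k(X)\ge\sigma_k(X_{21})$, the lower bound follows by applying Theorem~\ref{thm:lower} to~\eqref{eq:block}.
\end{proof}

\begin{remark}
Let $m=n$, and let $\alpha$, $\beta$, and $\gamma$ be the Frobenius norms of $A$, $B$, and $C$. Higham~\cite{high93} bounds the ratio of the backward error to the relative residual by an amplification factor. At the exact solution, this factor is
\[
\frac{(\alpha+\beta)\norm X_F+\gamma}{\bigl((\alpha^2+\beta^2)\sigma_n(X)^2+\gamma^2\bigr)^{1/2}}.
\]
We have $\gamma\le(\alpha+\beta)\norm X_F$, and $d_n\le\alpha+\beta$ together with~\eqref{eq:main} gives $1\le\Theta(\alpha+\beta)\sigma_n(X)$. Under the hypotheses of Theorem~\ref{thm:main}, the amplification factor is therefore also $d_n/d_1$ up to a moderate factor, with probability at least $1-\eps$.
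\end{remark}

\section{General case}\label{sec:general}

For arbitrary coefficients, the eigenvalues do not determine the conditioning of the solution. A substitute for $d_n/d_1$ is
\[
\theta(A,B)=\frac1{\sep(A,B)}\ \inf_{\rank Y=n}\frac{\norm{AY-YB}_F}{\sigma_n(Y)},
\]
where $Y\in\F^{m\times n}$. This quantity is small precisely when a well-conditioned matrix nearly attains the separation.

\begin{proposition}\label{prop:general}
If $A$ and $B$ have disjoint spectra and $C$ is standard Gaussian, then
\[
\log\frac{\theta(A,B)}{e\,n\sqrt m}\le\E\log\kappa_2(X)\le n\log\bigl(e\sqrt{mn}\,\theta(A,B)\bigr).
\]
\end{proposition}

\begin{proof}
We use the bound $\E\log\norm C_F\le\log\sqrt{mn}$. We also use the fact that a standard Gaussian scalar $g$ satisfies $\E\log\abs{g-z}\ge\E\log\abs g>-1$ for all $z\in\C$.

Taking the component of $C$ along a singular vector for $\sigma_{\min}(\mathcal A)$ gives $\sigma_1(X)\ge\abs g/(\sqrt n\sep(A,B))$ with $g$ standard Gaussian. By definition, $\sigma_n(X)\le\norm C_F/(\theta(A,B)\sep(A,B))$. These two inequalities give the lower bound.

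Now let $Y$ have rank $n$ and satisfy $\norm{AY-YB}_F=1$. Then $X=X'+gY$, where $g$ is standard Gaussian and independent of $X'$. If the columns of $Q$ form an orthonormal basis of the range of $Y$, then
\[
\prod_i\sigma_i(X)\ge\abs{\det(Q^*X'+gQ^*Y)}\ge\sigma_n(Y)^n\prod_{i=1}^n\abs{g-z_i},
\]
where the $z_i$ depend only on $X'$. We combine this with
\[
\kappa_2(X)\le\frac{\sigma_1(X)^n}{\prod_i\sigma_i(X)},\qquad\sigma_1(X)\le\frac{\norm C_F}{\sep(A,B)},
\]
take expected logarithms, and optimize over $Y$.
\end{proof}

Thus, in fixed dimensions, $\E\log\kappa_2(X)$ is bounded on a family of coefficient pairs if and only if $\theta(A,B)$ is bounded. This is quantitatively much weaker than Theorem~\ref{thm:main}. Example~\ref{ex:nonnormal} shows that some loss cannot be avoided.

\section{Examples}\label{sec:examples}

The first example shows that the same small separation can be harmful or harmless.

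\begin{example}
Fasi and Hashemi~\cite{faha26} take $A=\diag(1,4,7)$ and $B=\diag(10,1-\delta,20)$. As $\delta\to0$, they observe condition numbers of order $\delta^{-2}$, $\delta^{-1}$, or $1$, depending on $C$. Here $d_1=\delta$ and $d_3=13$, so the typical order is $\delta^{-1}$. If instead $B=A-\delta I$, the separation is unchanged and $\mathcal A$ is again ill conditioned. However, $d_1=d_3=\delta$, and the typical solution is well conditioned uniformly in $\delta$.
\end{example}

The next example shows that the logarithm in the exponent of $\Theta$ is necessary, even for real diagonal coefficients.

\begin{example}
For $\omega\ge2$, define $B_0=[0]$ and $B_{l+1}=B_l\oplus(B_l+\omega^{l+2}I)$. Let $m=n=2^p$ and
\[
B=B_p,\qquad A=B+I,\qquad C_0=\omega^3J,
\]
where $J$ is the upper shift matrix. Then $d_1=d_n=1$. Fix any $G$ with nonzero diagonal entries and let $\omega\to\infty$. We claim that $X^{-1}=\omega^p(\xi\,e_1e_n^T+o(1))$ with $\xi\ne0$.

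This is clear for $p=0$. For $p=l+1$, the two diagonal blocks of $X$ solve equations of the same form at level $l$, while
\[
X_{12}=-\omega^{1-l}\bigl(e_{n/2}e_1^T+o(1)\bigr),\qquad X_{21}=O(\omega^{-l-2}).
\]
Hence $X_{11}^{-1}X_{12}X_{22}^{-1}X_{21}$ and $X_{22}^{-1}X_{21}X_{11}^{-1}X_{12}$ are $O(\omega^{-1})$. By block inversion, the $(1,2)$ block of $X^{-1}$ is $-(I+o(1))X_{11}^{-1}X_{12}X_{22}^{-1}$, and the other blocks are $O(\omega^l)$. This proves the claim.

Since $\norm X_2\ge\abs{g_{11}}$, we conclude that, for almost every $G$,
\[
\log\kappa_2(X)\ge\bigl(\tfrac13-o(1)\bigr)\log_2n\,\log\norm{C_0}_F\qquad\text{as }\omega\to\infty.
\]
For fixed $\eps$, this matches $\log\Theta$ up to a constant factor.
\end{example}

Finally, Theorem~\ref{thm:main} needs some hypothesis on the coefficients, even if $d_n/d_1$ is replaced by $\theta(A,B)$.

\begin{example}\label{ex:nonnormal}
For small $\delta>0$, let
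\[
A=\begin{pmatrix}0&1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&1&0\\\delta&0&0\\0&0&\delta\end{pmatrix}.
\]
Writing $x_j$ and $c_j$ for the columns of $X$ and $C$, we have
\[
x_1=-\delta^{-1}Ac_1-c_2,\qquad x_2=-\delta^{-1}(c_1+Ac_2),\qquad x_3=-\delta^{-1}c_3-\delta^{-2}Ac_3.
\]
Thus $\sep(A,B)$ is of order $\delta^2$, and the choice $Y=I$ gives $\theta(A,B)=O(\delta^{-1})$. Also $d_3/d_1=\delta^{-1/2}$. For any fixed $C$ with $c_{23}\ne0$, however, $x_1-\delta(c_{21}/c_{23})x_3$ stays bounded while $x_3$ is of order $\delta^{-2}$. Hence $\kappa_2(X)$ grows at least like $\delta^{-2}$.
\end{example}

\end{document}
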